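\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Zb}{\bar{\mathcal{Z}}}
\newcommand{\Oe}{\mathcal{O}^{\epsilon}}
\newcommand{\xd}{\bar{x}_{\mathrm{des}}}
\newcommand{\ud}{\bar{u}_{\mathrm{des}}}
\allowdisplaybreaks

\title{\LARGE \bf A Short Convergence Proof for Robust Steady-State-Aware Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust steady-state-aware Model Predictive Control (MPC), due to Jafari Ozoumchelooei and Hosseinzadeh, steers a constrained linear system with bounded disturbances toward a desired steady state. This paper gives a short, self-contained proof of its convergence theorem. We show that every cluster point of the artificial steady state satisfies the first-order optimality condition of the steady-state cost. This one inequality yields convergence, identifies the limit, and gives the error bound, with at most half the original constant. The theorem as printed needs some provisos, which we supply. The tube must have the usual sign convention, the tightened constraint sets must contain the origin in their interiors, and the steady-state cost must have a unique minimizer. Either the state weight must be positive definite, or the terminal weight must be positive definite and the tube convex. Finally, the target must respect the margin built into the terminal set. Examples show that none of these provisos can be omitted.
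\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) can work with a short horizon if the optimizer may choose, along with the inputs, an artificial steady state toward which the prediction heads \cite{limon2008}. Combined with tubes \cite{mayne2005}, this design also tolerates bounded disturbances \cite{limon2010}. Robust Steady-State-Aware MPC (RSSA-MPC), proposed in \cite{source} as an extension of \cite{amiri}, is a scheme of this kind whose cost penalizes both the output offset and the distance to a desired state and input. Its main theorem \cite[Thm.~4.2]{source} says that the nominal closed loop converges to the desired configuration when that configuration is admissible, and bounds the error of the limit otherwise.

The decrease of the optimal cost shows at best that the state approaches the artificial steady state. The difficulty is to prove that the latter does not stall at the wrong place. In \cite{limon2008,limon2010}, this is done by contradiction, by moving the artificial steady state a little toward the target. The report \cite{limon2024} builds a Lyapunov function from a lemma that compares the distances from the state to the artificial and to the optimal steady state. The shortest complete argument we know of is \cite[Lemmas 1 and 2, Thm.~1]{koehler}, which follows \cite{soloperto}. It proves such a comparison by contradiction, choosing two small constants in turn, and then bounds the value function from above and below. The results of \cite{limon2024,koehler} include stability in the sense of Lyapunov, which the theorem considered here does not assert. They concern undisturbed systems, and \cite{koehler} requires a stage cost that is positive definite in the state. For semidefinite costs, see \cite{galuppini} and the tube result stated in \cite[Thm.~3]{krupa}.

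The proof in \cite{source} studies trajectories of constant cost and refers to \cite{amiri} for a central step. It then substitutes the best admissible steady state into the optimal solution \cite[(22)--(23)]{source}, without checking feasibility or accounting for the change in the tracking terms. We use no result of \cite{source} or \cite{amiri}.

Our approach is to let time tend to infinity before making any estimate. Each cluster point of the artificial steady state then minimizes, locally, the steady-state cost plus a quadratic centered at that point. The quadratic has zero gradient there, so it drops out of the optimality condition. No comparison lemma, tuning of constants, invariance principle, or regularity of the value function is needed.

Several ingredients are borrowed. The idea that a small move of the artificial steady state gains to first order and costs only to second order goes back to \cite{limon2008}, and our two feasible candidates are the usual ones (cf.\ \cite{koehler}). The coordinates of Section~\ref{sec:coordinates} are those of \cite{kouvaritakis}. Discarding the quadratic is the standard proof that fixed points of a proximal map are minimizers \cite{parikh}.

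This paper contributes: i) a short proof of the convergence theorem, under Assumption~\ref{as:main} and for targets within the margin of the terminal set, which also covers singular state weights; ii) a two-line derivation of the error bound, with a better constant; and iii) examples showing that the printed statement is false without these conditions.

Section~\ref{sec:PS} fixes the setting and Section~\ref{sec:MPC} describes the controller. The proofs are in Section~\ref{sec:theory}, the examples are in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} closes the paper.

\medskip\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|x\|_Q^2=x^\top Qx$, and $(x,u)$ for a stacked vector. The extreme eigenvalues of a symmetric matrix are $\underline{\lambda}(\cdot)$ and $\overline{\lambda}(\cdot)$. For sets, $X\oplus Y=\{x+y\mid x\in X,\,y\in Y\}$ and $X\ominus Y=\{x\mid x+y\in X\ \forall y\in Y\}$.

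\section{Preliminaries and Problem Statement}\label{sec:PS}

\noindent\textbf{Problem Setting:} The plant is
\begin{subequations}\label{eq:plant}
\begin{align}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+Du(t),
\end{align}
\end{subequations}
where $(A,B)$ is stabilizable and $w(t)$ lies in a bounded set $\mathcal{W}$. The constraints are $x(t)\in\mathcal{X}$ and $u(t)\in\mathcal{U}$, with $\mathcal{X}$ and $\mathcal{U}$ convex and compact.

Let the columns of $M=[M_1^\top~M_2^\top]^\top$ be a basis of the kernel of $[A-I~~B]$. The undisturbed steady states are then the pairs $(\bar{x}_s,\bar{u}_s)=M\theta$, with output $L\theta$, where $L=CM_1+DM_2$. For a reference $r$, put
\[
\mathcal{Z}_r=\{M\theta\in\mathcal{X}\times\mathcal{U}\mid L\theta=r\}.
\]

\noindent\textbf{Tube of Trajectories:} Fix $K$ with $A+BK$ Schur, and a compact set $\F\ni0$ such that
\begin{equation}\label{eq:RPI}
(A+BK)\F\oplus\mathcal{W}\subseteq\F .
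\end{equation}
The choice in \cite{source} is the minimal such set $\F_\infty$, but any other will do. The tightened constraint set
\[
\Zb=(\mathcal{X}\ominus\F)\times(\mathcal{U}\ominus K\F)
\]
is convex and compact.

\medskip\noindent\textbf{Goal:} We answer the following question for the controller of \cite{source}.

\begin{problem}
Given $r$ and a desired configuration $(\xd,\ud)$, find the limit of the nominal closed loop, and bound its distance from the best admissible steady state with output $r$.
\end{problem}

\section{Robust Steady-State-Aware Model Predictive Control}\label{sec:MPC}

Take a horizon $N\ge1$ and symmetric weights $Q_u,Q_r\succ0$ and $Q_x,Q_{sx},Q_{su}\succeq0$. Define the steady-state cost $h$ by
\begin{align*}
g(\theta)&=\|M_1\theta-\xd\|_{Q_{sx}}^2+\|M_2\theta-\ud\|_{Q_{su}}^2,\\
h(\theta)&=\|r-L\theta\|_{Q_r}^2+g(\theta).
\end{align*}
At time $t$, RSSA-MPC minimizes
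\begin{subequations}\label{eq:MPC}
\begin{align}
J={}&\sum_{k=0}^{N-1}\Big(\|\bar{x}_k-M_1\theta\|_{Q_x}^2+\|\bar{u}_k-M_2\theta\|_{Q_u}^2\Big)\nonumber\\
&+\|\bar{x}_N-M_1\theta\|_{Q_N}^2+h(\theta)
\end{align}
over $\theta,\bar{x}_0,\bar{u}_0,\dots,\bar{u}_{N-1}$, where $\bar{x}_{k+1}=A\bar{x}_k+B\bar{u}_k$, subject to
\begin{align}
&x(t)-\bar{x}_0\in\F,\label{eq:tube}\\
&(\bar{x}_k,\bar{u}_k)\in\Zb\quad(0\le k<N),\qquad(\bar{x}_N,\theta)\in\Omega .
\end{align}
\end{subequations}
The terminal weight $Q_N$ and the set $\Omega$ are specified below. Choose any minimizer. Denote its cost by $J^\ast(t)$, its parameter by $\theta^\ast(t)$, and its first state and input by $\bar{x}(t)$ and $\bar{u}(t)$. The nominal output is $\bar{y}(t)=C\bar{x}(t)+D\bar{u}(t)$, and the plant receives
\begin{equation}\label{eq:law}
u(t)=\bar{u}(t)+K\big(x(t)-\bar{x}(t)\big).
\end{equation}

\begin{remark}\label{rem:sign}
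In \cite{source}, both \eqref{eq:tube} and the set differences are written with $-\F$ in place of $\F$. This makes no difference when $\F=-\F$, as in the case study there. For other tubes the sign must be the one used here; see Section~\ref{sec:examples}.
\end{remark}

\subsection{Robust Terminal Constraint Set $\Omega$}

As in \cite{source}, $Q_N\succeq0$ is a stabilizing solution of the Riccati equation. That is, with
\begin{gather*}
R=Q_u+B^\top Q_NB,\qquad K_\infty=-R^{-1}B^\top Q_NA,
\end{gather*}
the matrix $\Phi=A+BK_\infty$ is Schur and
\begin{equation}\label{eq:Riccati}
Q_N=Q_x+K_\infty^\top Q_uK_\infty+\Phi^\top Q_N\Phi .
\end{equation}
The terminal law is $\kappa(\bar{x},\theta)=M_2\theta+K_\infty(\bar{x}-M_1\theta)$. For a fixed margin $\epsilon\in(0,1)$, let
\[
\Oe=\{\theta\mid M\theta\in(1-\epsilon)\Zb\},
\]
a convex and compact set. Following \cite{gilbert}, $\Omega$ consists of the pairs $(\bar{x},\theta)$ with $\theta\in\Oe$ for which the undisturbed trajectory from $\bar{x}$ under $\kappa(\cdot,\theta)$ has all its state-input pairs in $\Zb$.

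\subsection{A Change of Variables}\label{sec:coordinates}

Put $e=\bar{x}_0-M_1\theta$ and $v_k=\bar{u}_k-\kappa(\bar{x}_k,\theta)$, and use $\theta$ and $d=(e,v_0,\dots,v_{N-1})$ as decision variables. This change is linear and invertible. Define matrices $S$ and $G$ by
\begin{align*}
Sd&=(\Phi e+Bv_0,\,v_1,\dots,v_{N-1},\,0),\\
Gd&=(e,\,K_\infty e+v_0).
\end{align*}
The predicted state-input pair at step $k$, continued by the terminal law for $k\ge N$, is $M\theta+GS^kd$. The matrix $S$ is Schur, since it is block triangular with $\Phi$ and a nilpotent shift on its diagonal.

From \eqref{eq:Riccati} and $Q_uK_\infty+B^\top Q_N\Phi=0$ we have, for all $e$ and $v$,
\begin{multline}\label{eq:square}
\|e\|_{Q_x}^2+\|K_\infty e+v\|_{Q_u}^2\\
=\|e\|_{Q_N}^2-\|\Phi e+Bv\|_{Q_N}^2+\|v\|_R^2 .
\end{multline}
Let $H=\mathrm{diag}\{Q_N,R,\dots,R\}$ and $Q=\mathrm{diag}\{Q_x,Q_u\}$. Summing \eqref{eq:square} along the prediction turns \eqref{eq:MPC} into
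\begin{subequations}\label{eq:P}
\begin{align}
\min_{\theta\in\Oe,\,d}\quad&h(\theta)+\|d\|_H^2\\
\text{s.t.}\quad&x(t)-M_1\theta-e\in\F,\label{eq:Ptube}\\
&M\theta+GS^kd\in\Zb\quad\text{for all }k\ge0.\label{eq:Pcons}
\end{align}
\end{subequations}
With $v=v_0$, identity \eqref{eq:square} also reads
\begin{equation}\label{eq:decrease}
\|Sd\|_H^2=\|d\|_H^2-\|Gd\|_Q^2 .
\end{equation}
We write $(\theta^\ast(t),d^\ast(t))$ for the chosen minimizer, so that
\begin{equation}\label{eq:nominal}
\big(\bar{x}(t),\bar{u}(t)\big)=M\theta^\ast(t)+Gd^\ast(t).
\end{equation}

\section{Theoretical Properties of RSSA-MPC}\label{sec:theory}

We treat recursive feasibility first, by the usual shift argument \cite{mayne2005}, and then convergence. Both theorems hold for every disturbance sequence in $\mathcal{W}$ and every choice of minimizers.

\begin{theorem}\label{th:feasible}
If \eqref{eq:MPC} is feasible at $t=0$, then at every $t\ge0$ it has a minimizer, $x(t)\in\mathcal{X}$, and $u(t)\in\mathcal{U}$. Moreover, $(\theta^\ast(t),Sd^\ast(t))$ is feasible at time $t+1$, with cost $J^\ast(t)-\|Gd^\ast(t)\|_Q^2$.
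\end{theorem}

\begin{proof}
Suppose that the problem is feasible at time $t$. Its feasible set is compact, so a minimizer exists. Replacing $d$ by $Sd$ preserves \eqref{eq:Pcons} and moves the initial nominal state to $A\bar{x}(t)+B\bar{u}(t)$. By \eqref{eq:plant}, \eqref{eq:RPI}, and \eqref{eq:law},
\begin{multline*}
x(t+1)-A\bar{x}(t)-B\bar{u}(t)\\
=(A+BK)\big(x(t)-\bar{x}(t)\big)+w(t)\in\F,
\end{multline*}
which is \eqref{eq:Ptube} at time $t+1$. The cost is given by \eqref{eq:decrease}. The constraints on $x(t)$ and $u(t)$ follow from \eqref{eq:tube}, \eqref{eq:law}, and the definition of $\Zb$.
\end{proof}

Convergence requires the following conditions, which are not listed in \cite{source}.

\begin{assumption}\label{as:main}
(a) The origin is an interior point of $\Zb$. (b) The function $h$ has only one minimizer $\tilde{\theta}$ on $\Oe$. (c) Either $Q_x\succ0$, or $Q_N\succ0$ and $\F$ is convex.
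\end{assumption}

Condition (b) holds if $L$ has full column rank, or if $Q_{sx},Q_{su}\succ0$. In (c), $Q_N\succ0$ holds if $(Q_x^{1/2},A)$ is observable, and $\F_\infty$ is convex if $\mathcal{W}$ is.

The error bound involves a best admissible steady state with output $r$,
\begin{equation}\label{eq:diamond}
\theta^\diamond\in\arg\min\{g(\theta)\mid M\theta\in\Zb\cap\mathcal{Z}_r\},
\end{equation}
and the function
\[
f(\theta)=c_x\|M_1\theta-\xd\|+c_u\|M_2\theta-\ud\|.
\]
Here $c_x\ge2\|M_1\|\|Q_{sx}\|$ and $c_u\ge2\|M_2\|\|Q_{su}\|$ are arbitrary, so that $\|\nabla g\|\le f$. Taking equality for both constants gives the function used in \cite{source}. If both are positive, then $f(\theta)=0$ exactly when $M\theta=(\xd,\ud)$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:main} hold and let \eqref{eq:MPC} be feasible at $t=0$. Then, as $t\to\infty$,
\[
\theta^\ast(t)\to\tilde{\theta},\quad\big(\bar{x}(t),\bar{u}(t)\big)\to M\tilde{\theta},\quad\bar{y}(t)\to L\tilde{\theta}.
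\]
The limit has the following properties.

i) If $(\xd,\ud)\in(1-\epsilon)\Zb\cap\mathcal{Z}_r$, then $M\tilde{\theta}=(\xd,\ud)$ and $L\tilde{\theta}=r$.

ii) If $\theta^\diamond$ satisfies \eqref{eq:diamond} and lies in $\Oe$, then
\begin{equation}\label{eq:bound}
\|\theta^\diamond-\tilde{\theta}\|\le f(\tilde{\theta})/\alpha
\end{equation}
for some $\alpha>0$. When $L$ has full column rank, one can take $\alpha=2\underline{\lambda}(L^\top Q_rL)$.
\end{theorem}

\begin{proof}
\emph{Step 1: $Gd^\ast(t)\to0$.} By Theorem~\ref{th:feasible},
\[
0\le J^\ast(t+1)\le J^\ast(t)-\|Gd^\ast(t)\|_Q^2 .
\]
Thus $J^\ast(t)-J^\ast(t+1)\to0$, which settles the case $Q_x\succ0$.

In the other case, $H\succ0$ and the feasible sets are convex. The midpoint of $(\theta^\ast(t),Sd^\ast(t))$ and $(\theta^\ast(t+1),d^\ast(t+1))$ is then feasible at time $t+1$. Convexity of $h$ and the parallelogram law give
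\[
J^\ast(t+1)\le\frac{J^\ast(t)+J^\ast(t+1)}{2}-\frac14\|\eta(t)\|_H^2,
\]
where $\eta(t)=d^\ast(t+1)-Sd^\ast(t)$. Hence $\eta(t)\to0$. Since $S$ is Schur and $d^\ast(t+1)=Sd^\ast(t)+\eta(t)$, we get $d^\ast(t)\to0$.

\emph{Step 2: every cluster point of $\theta^\ast(t)$ minimizes $h$.} The powers of $S$ are bounded and $\epsilon\Zb$ is a neighborhood of the origin. So there is $\delta>0$ such that $GS^k(e,0,\dots,0)\in\epsilon\Zb$ for all $k$ whenever $\|e\|<\delta$.

Take any $\theta\in\Oe$ for which $e=\bar{x}(t)-M_1\theta$ has norm less than $\delta$, and let $d=(e,0,\dots,0)$. This pair satisfies \eqref{eq:Ptube} because its initial state is $\bar{x}(t)$. It satisfies \eqref{eq:Pcons} because $(1-\epsilon)\Zb\oplus\epsilon\Zb=\Zb$. Therefore
\begin{equation}\label{eq:compare}
h(\theta^\ast(t))\le J^\ast(t)\le h(\theta)+\|\bar{x}(t)-M_1\theta\|_{Q_N}^2 .
\end{equation}

Now let $\theta^\ast(t)\to\hat{\theta}\in\Oe$ along a subsequence. By \eqref{eq:nominal} and Step~1, $\bar{x}(t)\to M_1\hat{\theta}$ along it. For each $\theta\in\Oe$ with $\|M_1(\hat{\theta}-\theta)\|<\delta$, we may thus pass to the limit in \eqref{eq:compare}:
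\[
h(\hat{\theta})\le h(\theta)+\|M_1(\hat{\theta}-\theta)\|_{Q_N}^2 .
\]
So the right-hand side has a local minimum over the convex set $\Oe$ at $\theta=\hat{\theta}$. Its last term has zero gradient there, whence
\begin{equation}\label{eq:VI}
\nabla h(\hat{\theta})^\top(\theta-\hat{\theta})\ge0\quad\text{for all }\theta\in\Oe .
\end{equation}
As $h$ is convex, $\hat{\theta}$ minimizes $h$ on $\Oe$, that is, $\hat{\theta}=\tilde{\theta}$. Since $\Oe$ is compact, $\theta^\ast(t)\to\tilde{\theta}$. The other two limits follow from \eqref{eq:nominal}.

\emph{Step 3: properties of the limit.} In i), $(\xd,\ud)=M\theta$ for some $\theta\in\Oe$ with $L\theta=r$. Then $h(\theta)=0$, so $\theta=\tilde{\theta}$.

In ii), put $\Delta=\theta^\diamond-\tilde{\theta}$, so that $r-L\tilde{\theta}=L\Delta$. Taking $\theta=\theta^\diamond$ in \eqref{eq:VI} gives
\begin{equation}\label{eq:last}
2\|L\Delta\|_{Q_r}^2\le\nabla g(\tilde{\theta})^\top\Delta\le f(\tilde{\theta})\|\Delta\| .
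\end{equation}
If $L$ has full column rank, this proves \eqref{eq:bound} with the stated $\alpha$. For general $L$, some $\alpha>0$ works as long as $f(\tilde{\theta})=0$ forces $\Delta=0$. If $f(\tilde{\theta})=0$, then $L\tilde{\theta}=r$ by \eqref{eq:last}, so $\tilde{\theta}$ is feasible in \eqref{eq:diamond}. Hence $h(\theta^\diamond)=g(\theta^\diamond)\le g(\tilde{\theta})=h(\tilde{\theta})$, and $\theta^\diamond=\tilde{\theta}$ by uniqueness.
\end{proof}

\begin{remark}
The constant obtained in \cite{source} is
\[
\alpha_0=\underline{\lambda}(L^\top Q_rL)-\overline{\lambda}(M_1^\top Q_{sx}M_1)-\overline{\lambda}(M_2^\top Q_{su}M_2),
\]
and the weights there must be chosen to make it positive. This forces $L$ to have full column rank, and our constant then satisfies $\alpha\ge2\alpha_0$. Theorem~\ref{th:main} needs no such relation between the weights. Since $f$ is bounded on $\Oe$, the explicit bound tends to zero as $Q_r$ is scaled up.
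\end{remark}

\begin{remark}
If $\theta^\diamond\notin\Oe$ and $L$ has full column rank, the bound survives up to a term of order $\epsilon$. Take $\theta=(1-\epsilon)\theta^\diamond\in\Oe$ in \eqref{eq:VI}. Since $r-L\tilde{\theta}=L(\theta-\tilde{\theta})+\epsilon r$, the computation in \eqref{eq:last} and the triangle inequality give
\[
\|\theta^\diamond-\tilde{\theta}\|\le\frac{f(\tilde{\theta})+2\epsilon\|L^\top Q_rr\|}{2\underline{\lambda}(L^\top Q_rL)}+\epsilon\|\theta^\diamond\| .
\]
\end{remark}

\section{Examples}\label{sec:examples}

Theorem~\ref{th:main} adds three things to the hypotheses of \cite[Thm.~4.2]{source}: the margin in i) and ii), Assumption~\ref{as:main}, and the sign convention of Remark~\ref{rem:sign}. This section, which the proof does not use, shows that the conclusion can fail if any one of these is removed.

Unless stated otherwise, the plant is $x(t+1)=x(t)+u(t)$ with $y=x$, $K=-1$, $\mathcal{W}=\{0\}$, and $\mathcal{X}=\mathcal{U}=[-1,1]$. We take $\F=\F_\infty$, $N=1$, $\epsilon=1/2$, and $r=\xd=\ud=0$. All weights other than $Q_N$ are identities. Thus $M\theta=(\theta,0)$ and $\Oe=[-1/2,1/2]$.

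\smallskip\noindent\textbf{The margin:} Let $r=\xd=1$. The desired configuration lies in $\Zb\cap\mathcal{Z}_r$, yet $\bar{y}(t)\to1/2$. If instead $r=1$ and $\xd=1/2$, then $\theta^\diamond=1$, $\tilde{\theta}=1/2$, and $f(\tilde{\theta})=0$, so \eqref{eq:bound} fails for every $\alpha>0$.

\smallskip\noindent\textbf{The interior point:} Let $\mathcal{U}=[0,1]$ and $x(0)=1/4$. The problem is feasible with $\theta=1/4$ and $d=0$, but the state can never decrease.

\smallskip\noindent\textbf{The unique minimizer:} Let $y=u$, $Q_{sx}=0$, and $x(0)=1/4$. Then $h\equiv0$, and the optimizer is always $\theta=1/4$, $d=0$. The steady state does not approach $\xd$.

\smallskip\noindent\textbf{The terminal weight:} Let $x(t+1)=u(t)+w(t)$, $K=0$, $\mathcal{W}=\F=[-1/4,1/4]$, and $Q_x=Q_N=0$. With $x(0)=0$ and $w\equiv0$, the choice $\theta=\bar{u}_0=0$, $\bar{x}_0=1/4$ is optimal at every time. It gives $\bar{y}\equiv1/4\ne r$.

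\smallskip\noindent\textbf{The convex tube:} Consider the plant
\[
x^+=(x_2,u_1,u_2)+w,\qquad y=(x_1,x_3),
\]
with all states and inputs bounded by $20$ in absolute value. Let $\mathcal{W}=\{0,\pm(-1,1,0)\}$, $Kx=(0,3x_2)$, $Q_x=\mathrm{diag}\{1,0,1\}$, $Q_{sx}=0$, and $Q_{su}=0$. Then $Q_N=I$, $K_\infty=0$, $M_1\theta=(\theta_1,\theta_1,\theta_2)$, and $M_2=L=I$. Take $r=(-1,0)$ and $(\xd,\ud)=Mr$.

At $x=(0,1,0)$, constraint \eqref{eq:tube} allows exactly the states $\bar{x}_0=(a-b,1-a,-3b)$ with $a,b\in\{0,\pm1\}$. If $b\neq0$, the cost is at least $(3b+\theta_2)^2+\theta_2^2\ge9/2$. If $b=0$, it is at least
\[
a^2+(1-a)^2+1+3\theta_1^2+2\theta_2^2\ge2 .
\]
So $\bar{x}_0=x$, $\theta=0$, $\bar{u}_0=0$, which has cost $2$, is optimal. With this choice and $w\equiv(-1,1,0)$, the state never moves and $\bar{y}\equiv0\ne r$.

\smallskip\noindent\textbf{The sign:} Let $x(t+1)=u(t)+w(t)$, $x(0)=0$, $K=0$, $\mathcal{W}=\F=[0,1/2]$, and $w\equiv1/2$, so that $M\theta=(\theta,\theta)$. With the conventions of \cite{source}, the tube constraint implies $\bar{x}(t)\ge x(t)$, and the optimal input is $\bar{u}(t)=\theta^\ast(t)$. Hence $\bar{y}(t+1)\ge\theta^\ast(t)+1/2$, so $\bar{y}$ and $\theta^\ast$ cannot both tend to zero.

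\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{as:main}, the convergence of RSSA-MPC follows from two feasible candidates and one limit. The shifted solution shows that the nominal state approaches the artificial steady state. The terminal law shows that each cluster point of the artificial steady state satisfies \eqref{eq:VI}. That inequality determines the limit and, for targets within the margin of the terminal set, gives both conclusions of the theorem.

\end{document}
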